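# Rows Versus Rounds: Tight Lower Bounds for Deriving Sequential-Merge Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential-merge inequality of Dey and Richard is obtained from $m$ tableau rows by applying $m$ one-dimensional group cuts in succession. We show that this derivation cannot be shortened in the worst case. We consider derivations whose $j$th round may add all cuts from $k_j$ aggregated rows and all $k_j$-dimensional lattice cuts. For any $m$ continuous, piecewise linear, minimal functions that are nondecreasing in the lifting space, we prove that their merge can be derived on every mixed integer tableau if and only if $k_1+\dots+k_t\ge m$. The merge of $m$ Gomory mixed integer cuts has worst-case split rank exactly $m$, and for rational right-hand sides this rank is attained on a pure integer tableau. For every $m\ge2$ and $\epsilon>0$, we then construct a tableau with $m+1$ continuous nonbasic variables on which one merge closes the whole integrality gap, while every derivation with $k_1+\dots+k_t<m$ closes at most a fraction $\epsilon$ of it.

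## 1 Introduction

A cutting plane algorithm can combine information from several constraints in two ways. It can generate a cut from many rows at once, or it can generate cuts from few rows and reuse them in later rounds. The sequential-merge operation of Dey and Richard [2010] connects the two. It applies $m$ one-row group cuts successively and, under mild conditions, produces a facet of the $m$-dimensional infinite group problem. Basu et al. [2018] used it to construct facets with arbitrarily many slopes in every dimension.

Dey and Richard give a two-row example in which the merge of two Gomory mixed integer cuts (GMICs) is not a split cut. They also show that its continuous coefficients can be better than those of the GMICs from the individual rows. It is natural to ask how far these observations extend. Are all $m$ steps needed, or could a few rounds of well-chosen cuts produce the same inequality, at least approximately?

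Little is known about this question. Dey and Louveaux [2011] note that the merge of two GMICs has split rank at most two. The general lower bound of Dey [2011] for intersection cuts gives at most $\lceil\log_2(m+1)\rceil$ for the merge of $m$ GMICs, whose lattice-free set has $m+1$ facets.

Larger ranks are known for other sets. Cornuéjols and Li [2002] prove that the $m$-dimensional cropped cube has split rank $m$. Dash and Dubey [2021] discuss the corresponding bound $\lceil m/k\rceil$ for $k$-dimensional lattice cuts, and obtain linear rank for polytopes with linearly many inequalities. Some mixed integer cuts have infinite rank; see Cook et al. [1990], Basu et al. [2012] and Dash et al. [2020]. Conversely, Dash et al. [2015] show that multi-branch split cuts do not dominate rank-2 split cuts. In general, therefore, rows and rounds cannot be substituted for each other. Regarding strength, Basu et al. [2011] prove that the first split closure can be arbitrarily weaker than a two-row cut. Averkov et al. [2018] obtain unbounded gaps between single rounds of intersection cuts with different numbers of facets.

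In this paper, we show that for sequential-merge inequalities rows and rounds are exactly interchangeable. We say that a round has *width* $k$ if it uses only $k$-row cuts and $k$-dimensional lattice cuts. We prove two main results.

1. Consider any merge of $m$ continuous, piecewise linear, minimal functions with nondecreasing lifting-space representations. It can be derived on every mixed integer tableau if and only if the widths of the rounds add up to at least $m$ (Theorem 12). Its worst-case $k$-row rank is therefore $\lceil m/k\rceil$. Its worst-case split rank is at least $m$, with equality for GMICs.
2. For merges of GMICs with suitable right-hand sides, the threshold is all-or-nothing. On an explicit tableau, total width $m$ closes the whole gap and total width $m-1$ closes an arbitrarily small fraction of it (Theorem 16).

For lattice cuts and rational data, both lower bounds also hold on pure integer tableaux. To our knowledge, these are the first tight rank bounds for merges of more than two cuts. For $m=2$, the second result recovers the phenomenon discovered by Basu et al. [2011].

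Our proofs borrow two ideas. We follow the violation of a cut as a height above the integer variables, as in Cook et al. [1990] and Basu et al. [2012]. The proof of Theorem 12 uses an induction on half-integral points, as in Cornuéjols and Li [2002]. The new ingredients are a tableau that encodes the chain of cuts for arbitrary constituent functions, and a survival criterion that handles lattice cuts and arbitrary real aggregations of rows together.

In Section 2, we define the cuts under study and prove the upper bound. In Section 3, we construct the tableaux and the survival criterion. In Section 4, we determine the rank. In Section 5, we prove the result on integrality gaps and show that the order of the merge is also essential. Section 6 contains concluding remarks.

## 2 Sequential-Merge Inequalities and Rounds of Cuts

We denote by $PI(r,1)$ the one-dimensional infinite group problem with right-hand side $r\in(0,1)$, and we view its valid functions as periodic functions on $\mathbb R$. Gomory and Johnson [1972] proved that a minimal function $g$ is subadditive and satisfies $g(0)=0$ and $g(b)+g(r-b)=1$. Its lifting-space representation is $[g]_r(b)=b-rg(b)$.

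**Definition 1** A function $g$ is *admissible* for $r$ if it is minimal for $PI(r,1)$, continuous and piecewise linear, and if $[g]_r$ is nondecreasing. □

The one-dimensional functions in the Sequential-Merge Theorem of Dey and Richard [2010] are admissible. So is the GMIC, which we denote by $\xi$. We will not need the functions to be facets. We first record some standard properties.

**Proposition 2** *Let $g$ be admissible for $r$ and let $\gamma=rg$. There exist $\kappa,\delta>0$ such that*
$$\gamma(b)=b\quad(0\le b\le r),\qquad \gamma(-b)=\kappa b,\quad \gamma(r+b)=r-\kappa b\quad(0\le b\le\delta).$$
*Let $\hat\gamma(b)=\max\{b,-\kappa b\}$. If $u+\sum_j b_jx_j+\sum_j c_js_j=r$ with $u\in\mathbb Z$, $x_j\in\mathbb Z_+$ and $s_j\ge0$, then*
$$\sum_j\gamma(b_j)x_j+\sum_j\hat\gamma(c_j)s_j\ge r.$$

**Proof:** The function $[g]_r$ is nondecreasing and vanishes at $0$ and $r$, which gives the first formula. Piecewise linearity gives the second with $\kappa\ge0$. If $\kappa=0$, subadditivity implies $g\equiv0$, which is impossible. The third formula follows by symmetry. For large $n$ we have $\gamma(b)\le n\gamma(b/n)=\hat\gamma(b)$. The inequality then follows from subadditivity, periodicity and $\gamma(r)=r$. □

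For the GMIC we have $\kappa=r/(1-r)$, and we always take $\delta=1-r$.

Let $g_i$ be admissible for $r_i$, $i=1,\dots,m$, with associated $\gamma_i,\hat\gamma_i,\kappa_i,\delta_i$. We write $\beta_i=1+\kappa_i$ and $R_i=r_1+\dots+r_i$, with $R_0=0$. A *tableau* is a system of $m$ rows
$$z_i+\sum_j a_{ij}x_j+\sum_j c_{ij}s_j=r_i,$$
where the $z_i$ are free integers, the $x_j$ are nonnegative integers and the $s_j$ are nonnegative reals. It is *pure integer* if there are no variables $s_j$.

It is convenient to replace row $i$ by the sum of the first $i$ rows. With $u_i=z_1+\dots+z_i$, the tableau becomes
$$u_i+\sum_j A_{ij}x_j+\sum_j C_{ij}s_j=R_i,\qquad i=1,\dots,m. \tag{1}$$
This unimodular change affects none of the families of cuts below. We denote the columns of (1) by $A^j$ and $C^j$, and the vector of integer variables by $y=(u,x)$.

**Definition 3 (Sequential-merge inequality, Dey and Richard, 2010)** Let $\Phi_0=\mu_0=0$ and, for $A,C\in\mathbb R^m$, let
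$$\Phi_i(A)=\Phi_{i-1}(A)+\gamma_i\big(A_i-\Phi_{i-1}(A)\big),\qquad \mu_i(C)=\mu_{i-1}(C)+\hat\gamma_i\big(C_i-\mu_{i-1}(C)\big).$$
The *merge inequality* of (1) is
$$\sum_j\Phi_m(A^j)x_j+\sum_j\mu_m(C^j)s_j\ge R_m. \tag{2}$$
□

After division by $R_m$, (2) is the cut generated by $\phi=g_m\Diamond(g_{m-1}\Diamond(\cdots\Diamond g_1))$, where $g_i$ acts on row $i$. The two recursions are Propositions 21 and 33 of Dey and Richard.

We next describe the cuts that we compare with (2). Let $Q$ be a closed convex subset of the LP relaxation of (1) that contains all feasible solutions.

**Definition 4 (Lattice cut, Dash et al., 2020)** A *$k$-dimensional lattice cut* for $Q$ is an inequality valid for $\{(y,s)\in Q\mid \Pi y\in\mathbb Z^k\}$, where $\Pi$ is an integer matrix with $k$ rows. □

Split cuts are one-dimensional lattice cuts. More generally, every cut from a disjunction built from $k$ splits is a $k$-dimensional lattice cut.

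**Definition 5 ($k$-row cut)** Choose finitely many inequalities $\sigma(y,s)\ge0$ that are valid for $Q$. Choose $k$ equations $My+M's+M''\sigma=d$, with arbitrary real coefficients, that hold on $Q$ when $\sigma=\sigma(y,s)$. Let $X$ be the set of solutions $(y,s,\sigma)$ of these $k$ equations with $y$ integer and $x,s,\sigma\ge0$. A *$k$-row cut* for $Q$ is obtained from an inequality valid for $X$ by substituting $\sigma=\sigma(y,s)$. □

The slacks $\sigma$ of earlier cuts are thus continuous variables, while all integer variables of the tableau remain integer. The family contains every $k$-dimensional group cut from any $k$ combinations of the current rows, with any lifting.

**Definition 6 (Derivation)** A *derivation of widths* $k_1,\dots,k_t\ge1$ is a sequence $Q_0\supseteq\dots\supseteq Q_t$. Here $Q_0$ is the LP relaxation, and $Q_j$ is obtained by adding to $Q_{j-1}$ any family, possibly infinite, of $k_j$-row cuts and $k_j$-dimensional lattice cuts for $Q_{j-1}$. We write $\bar k_j=k_1+\dots+k_j$, with $\bar k_0=0$, and call $\bar k_t$ the *total width*. A *lattice derivation* uses only lattice cuts. An inequality is *derived* if it is valid for $Q_t$. □

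The *rank* of $\phi$ with respect to a family of cuts is the supremum, over all tableaux with right-hand side $(r_1,\dots,r_m)$, of the least number of rounds of these cuts that derive (2). The following upper bound is implicit in the construction of Dey and Richard.

**Proposition 7** *If $\bar k_t\ge m$, then on every tableau (2) can be derived with a single $k_j$-row cut in round $j$. If all $g_i$ are GMICs, these cuts are also $k_j$-dimensional lattice cuts, and they are split cuts when $k_j=1$.*

**Proof:** Let $\sigma_i=\sum_j\Phi_i(A^j)x_j+\sum_j\mu_i(C^j)s_j-R_i$, so that $\sigma_0=0$ and (2) reads $\sigma_m\ge0$. Assume that $\sigma_i\ge0$ is valid for $Q$ and that $i+k\le m$. It suffices to show that $\sigma_{i+k}\ge0$ is a cut of the stated type for $Q$.

For $l=i+1,\dots,i+k$, the equation
$$u_l+\sum_j\big(A_{lj}-\Phi_i(A^j)\big)x_j+\sum_j\big(C_{lj}-\mu_i(C^j)\big)s_j+\sigma=R_l-R_i$$
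holds on $Q$ when $\sigma=\sigma_i$. Consider a point of the corresponding set $X$, and put $\tilde\sigma_l=\sigma+\sigma_l-\sigma_i$. The equation of index $l$ can be rewritten as
$$u_l+\sum_j\big(A_{lj}-\Phi_{l-1}(A^j)\big)x_j+\sum_j\big(C_{lj}-\mu_{l-1}(C^j)\big)s_j+\tilde\sigma_{l-1}=r_l. \tag{3}$$
If $\tilde\sigma_{l-1}\ge0$, then Proposition 2 applied to (3) gives exactly $\tilde\sigma_l\ge0$. Since $\tilde\sigma_i=\sigma\ge0$, we obtain $\tilde\sigma_{i+k}\ge0$ on $X$. Substituting $\sigma=\sigma_i$ gives $\sigma_{i+k}\ge0$.

The GMIC of (3) is a split cut. Its validity uses only the sign constraints and a disjunction $\pi_ly\le0$ or $\pi_ly\ge1$, where the integer vector $\pi_l$ depends only on the coefficients of (3). The same induction therefore applies to every point of $Q$ at which $\pi_{i+1}y,\dots,\pi_{i+k}y$ are integer. □

## 3 Chain Tableaux and Protected Points

In this section, we construct the tableaux used in both lower bounds. Each of their columns activates only one step of the recursion in Definition 3.

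**Definition 8 (Chain tableau)** The tableau $T$ has integer variables $x_1,\dots,x_m$, continuous variables $s_0,\dots,s_m$, and rows
$$u_i+s_0+\sum_{l<i}\big(\kappa_ls_l+(r_l-\kappa_l\delta_l)x_l\big)-s_i+(r_i+\delta_i)x_i=R_i,\qquad i=1,\dots,m. \tag{4}$$
When all $g_i$ are GMICs, $T^\circ$ is the tableau obtained from $T$ by deleting $x$. □

For the columns of $s_l$ and $x_l$ with $l\ge1$, the argument of $\hat\gamma_i$ or $\gamma_i$ in Definition 3 is zero unless $i=l$. For the column of $s_0$, it is zero unless $i=1$. By Proposition 2, the merge inequality is
$$s_0+\sum_{l=1}^m\big(\kappa_ls_l+(r_l-\kappa_l\delta_l)x_l\big)\ge R_m. \tag{5}$$

We will only use points of an $(m+1)$-dimensional affine space. Given $(v,\eta)\in\mathbb R^m\times\mathbb R$, define
$$\eta_m=\eta,\qquad \eta_{i-1}=\frac{\eta_i}{\beta_i}+r_i(v_i-1),\qquad s_0=-\eta_0,\qquad s_i=\delta_iv_i-\frac{\eta_i}{\beta_i}. \tag{6}$$
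In $T$, let $y(v)=(u,x)=(0,v)$ and $D=\mathbb R^m_+$. In $T^\circ$, let $y(v)=u=v$ and $D=\mathbb R^m$. We denote the resulting point by $\omega(v,\eta)=(y(v),s(v,\eta))$, and we write $V=D\cap\mathbb Z^m$. Finally, define
$$h_0(v)=0,\qquad h_i(v)=\beta_i\min\{\delta_iv_i,\ h_{i-1}(v)+r_i(1-v_i)\},\qquad h=h_m. \tag{7}$$
By induction, every $h_i$ is nonnegative on $[0,1]^m$.

**Proposition 9** *The point $\omega(v,\eta)$ satisfies the equations of the tableau, and the left-hand side of (5) at this point is $R_m-\eta$. The point belongs to the LP relaxation if and only if $v\in D$ and $\eta\le h(v)$.*

**Proof:** From (6) we obtain
$$(r_i+\delta_i)v_i-s_i=r_i+\eta_{i-1},\qquad \kappa_is_i+(r_i-\kappa_i\delta_i)v_i=r_i+\eta_{i-1}-\eta_i.$$
For GMICs we have $r_i+\delta_i=1$ and $r_i-\kappa_i\delta_i=0$, so the following calculation applies to both $T$ and $T^\circ$.

Summing the second identity shows that $s_0$ plus the terms $l\le i$ of the sum in (5) equals $R_i-\eta_i$. The case $i=m$ gives the value of (5). With the first identity, the left-hand side of (4) is $(R_{i-1}-\eta_{i-1})+(r_i+\eta_{i-1})=R_i$.

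It remains to show that $s_0,\dots,s_i\ge0$ if and only if $\eta_i\le h_i(v)$. This is clear for $i=0$. For $i\ge1$, the condition $s_i\ge0$ is equivalent to $\eta_i\le\beta_i\delta_iv_i$. The condition $\eta_{i-1}\le h_{i-1}(v)$ is equivalent to $\eta_i\le\beta_i(h_{i-1}(v)+r_i(1-v_i))$. The claim follows by induction. □

We call $\eta$ the *height* of the point. It is the amount by which the point violates (5).

We also need pure integer versions of these tableaux. Assume that the $r_i$ and $\kappa_i$ are rational, choose the $\delta_i$ rational, and let $1/\tau$ be a positive integer. Choose an integer $N\ge\max\{1/r_1,1/\delta_1,\dots,1/\delta_m\}$ such that $Ns(v,\eta)$ is integer on $\mathbb Z^m\times\tau\mathbb Z$. The *$\tau$-discretization* of the tableau is obtained by substituting $s=s'/N$ and requiring $s'$ to be integer.

Since $\gamma_1(1/N)=1/N$ and $\gamma_i(-1/N)=\kappa_i/N$, the merge inequality of the discretization is still (5). Its LP relaxation is unchanged up to scaling. The point $\omega(v,\eta)$ is feasible for it whenever $v\in V$, $\eta\in\tau\mathbb Z$ and $\eta\le h(v)$.

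We now give the criterion that we use to show that a point survives a round. A subset of $\mathbb R^m\times\mathbb R$ is *downward closed* if lowering the height of any of its points gives another of its points.

**Definition 10 (Protected point)** Let $K\subseteq\mathbb R^m\times\mathbb R$ and let $W$ be a linear subspace of $\mathbb R^m$. A point is *$W$-protected in $K$* if it is a finite convex combination $\sum_q\lambda_q(v^q+w^q,\eta^q)$ of points of $K$, where
$$v^q\in V,\qquad w^q\in W,\qquad \sum_q\lambda_qw^q=0.$$
□

The $W$-protected points form a convex set. This set contains $K\cap(V\times\mathbb R)$, and it is downward closed if $K$ is.

**Proposition 11** *Consider either a derivation on $T$ or $T^\circ$, in which case we set $\tau=0$, or a lattice derivation on a $\tau$-discretization of one of them. Let $K_j=\{(v,\eta)\mid\omega(v,\eta)\in Q_j\}$.*

1. *$K_j$ is convex and downward closed. It contains $(v,h(v)-1)$ for all $v\in V$, and it contains $(v,0)$ for all $v\in V$ with $h(v)\ge0$.*
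2. *If $(p,\eta)$ is $W$-protected in $K_{j-1}$ for every subspace $W$ of codimension at most $k_j$, then $(p,\eta-\tau)\in K_j$.*

**Proof:** All cuts are valid for the feasible solutions. Therefore $K_j$ is a closed convex set that contains the half-line $\{(0,\eta)\mid\eta\le0\}$, and so it is downward closed. The rest of part 1 follows from Proposition 9 and $\tau\le1$.

For part 2, note first that $(p,\eta-\tau)\in K_{j-1}$ by part 1. We show that this point satisfies each cut of round $j$. There are three cases.

1. *A lattice cut, with $\tau=0$.* Take $W=\{w\mid\Pi y(w)=0\}$. Then $\Pi y(v^q+w^q)=\Pi y(v^q)$ is integer. Each point $\omega(v^q+w^q,\eta^q)$ therefore satisfies the cut, and so does their convex combination.

2. *A $k_j$-row cut, with $\tau=0$.* Take $W=\{w\mid My(w)=0\}$. Let $s^q$ and $\sigma^q$ be the continuous variables and the slacks at $\omega(v^q+w^q,\eta^q)\in Q_{j-1}$. They are nonnegative. Since $My(v^q)=My(v^q+w^q)$ and $v^q\in V$, the point $(y(v^q),s^q,\sigma^q)$ belongs to $X$. Because $\sum_q\lambda_qw^q=0$, the convex combination of these points is $\omega(p,\eta)$ together with its own slacks. Hence $\omega(p,\eta)$ satisfies the cut.

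3. *A lattice cut on a discretization.* The $k_j$ integer forms may now involve $s'$. Their value at $\omega(v,\eta)$ is affine in $(v,\eta)$ and is integer on $\mathbb Z^m\times\tau\mathbb Z$. It therefore equals $\pi_0+\Pi_1v+(\eta/\tau)\pi_2$ with $\pi_0,\Pi_1,\pi_2$ integer. Take $W=\ker\Pi_1$ and round each $\eta^q$ down to a multiple of $\tau$. The resulting points lie in $K_{j-1}$ and make all the forms integer. Thus $(p,\eta')$ satisfies the cut for some $\eta'\ge\eta-\tau$. The set of points $(v,\eta)$ satisfying the cut is downward closed by the argument of part 1, so $(p,\eta-\tau)$ satisfies it too. □

## 4 The Rank of Sequential-Merge Inequalities

We now prove that Proposition 7 cannot be improved for any choice of admissible functions. For $J\subseteq\{1,\dots,m\}$, let $p(J)$ be the point whose coordinates equal $1/2$ on $J$ and $1$ elsewhere. We will show that $p(J)$ keeps a positive height as long as the total width used is less than $|J|$.

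**Theorem 12 (Rank Theorem)** *Let $g_1,\dots,g_m$ be admissible.*

1. *No derivation of total width less than $m$ derives the merge inequality on $T$. If all $g_i$ are GMICs, the same holds on $T^\circ$.*
2. *If the $r_i$ and $\kappa_i$ are rational, there is a pure integer tableau with $2m+1$ nonbasic variables on which no lattice derivation of total width less than $m$ derives the merge inequality.*

*In particular, the widths $k_1,\dots,k_t$ suffice to derive the merge inequality on every tableau if and only if $k_1+\dots+k_t\ge m$.*

**Proof:** We first choose constants that do not depend on the derivation. If $i\in J$, then (7) gives $h_i(p(J))>0$. Since all coordinates of $p(J)$ lie in $(0,1]$, it follows that $h_l(p(J))>0$ for all $l\ge i$. We can therefore choose $\epsilon_0\in(0,1]$ such that $h(p(J))\ge\epsilon_0$ for all $J\ne\emptyset$. Choose also $U\ge1$ such that $h(v)-1\ge-U$ on $\{0,2\}^m$. Define
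$$\epsilon_j=\frac{\epsilon_{j-1}}{16}\Big(\frac{\epsilon_{j-1}}{2U}\Big)^{m-1},\qquad j=1,\dots,m-1.$$
For part 1, let $\tau=0$. For part 2, use a $\tau$-discretization of $T$ with $\tau\le\epsilon_{m-1}$.

Consider a derivation with $\bar k_t<m$, so that $t\le m-1$. By Proposition 11, each $K_j$ contains $[0,2]^m\times\{-U\}$ and $[0,1]^m\times\{0\}$. The points of the second set are convex combinations of points of $K_j\cap(V\times\mathbb R)$, so they are $W$-protected for every $W$. We prove by induction that
$$(p(J),\epsilon_j)\in K_j\qquad\text{whenever }|J|>\bar k_j. \tag{8}$$
For $j=t$ and $J=\{1,\dots,m\}$, this gives a point of $Q_t$ that violates (5).

Statement (8) holds for $j=0$. Assume that it holds for $j-1$. Write $K=K_{j-1}$, $\epsilon=\epsilon_{j-1}$ and $\rho=\epsilon/(2U)\le1/2$. Fix $J$ with $|J|>\bar k_j$ and a subspace $W$ of codimension at most $k_j$. We proceed in three steps.

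*Step 1: choosing a direction in $W$.* The vectors of $W$ supported on $J$ form a subspace of dimension at least $|J|-k_j>\bar k_{j-1}$. Let $w$ be a vertex of the intersection of this subspace with $[-\frac12,\frac12]^m$. Then more than $\bar k_{j-1}$ coordinates of $w$ have absolute value $1/2$.

At most $m-1$ coordinates have a smaller absolute value. Hence one of the $m$ disjoint open intervals $(\rho^{l+1}/2,\rho^l/2)$, $l=0,\dots,m-1$, contains none of the numbers $|w_i|$. Let $\theta$ be its right endpoint, and let $J'=\{i\mid |w_i|\ge\theta\}$. We have
$$J'\subseteq J,\qquad |J'|>\bar k_{j-1},\qquad \rho^{m-1}/2\le\theta\le1/2,\qquad |w_i|\le\rho\theta\ \text{ for }i\notin J'.$$

*Step 2: protecting $p(J')$.* Define $v^+,v^-\in\{0,1\}^m$ by setting $v_i^\pm=0$ if $\pm w_i\ge\theta$, and $v_i^\pm=1$ otherwise. Let $f^\pm=v^\pm\pm w$. For $i\in J'$, the numbers $f_i^+$ and $f_i^-$ lie in $[\theta,1-\theta]$ and add up to $1$. For $i\notin J'$, we have $f_i^\pm=1\pm w_i$. Therefore $\frac12(f^++f^-)=p(J')$.

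Let $f$ be either $f^+$ or $f^-$. Let $\bar f$ agree with $f$ on $J'$ and equal $1$ elsewhere. Then $\bar f=2\theta\,p(J')+(1-2\theta)f'$ for some $f'\in[0,1]^m$. The induction hypothesis gives $(\bar f,2\theta\epsilon)\in K$.

Next, $f=(1-\rho\theta)\bar f+\rho\theta f''$, where $f''=\bar f+(f-\bar f)/(\rho\theta)\in[0,2]^m$. Thus $K$ contains the point above $f$ of height
$$(1-\rho\theta)\,2\theta\epsilon-\rho\theta U\ \ge\ \theta\epsilon-\frac{\theta\epsilon}{2}\ =\ \frac{\theta\epsilon}{2}.$$
Averaging $(f^+,\theta\epsilon/2)$ and $(f^-,\theta\epsilon/2)$ shows that $(p(J'),\theta\epsilon/2)$ is $W$-protected in $K$.

*Step 3: protecting $p(J)$.* Since $J'\subseteq J$, the point $2p(J)-p(J')$ belongs to $[0,1]^m$, and so it is $W$-protected at height $0$. Averaging it with the point of Step 2 shows that $(p(J),\theta\epsilon/4)$ is $W$-protected. Moreover, $\theta\epsilon/4\ge\rho^{m-1}\epsilon/8=2\epsilon_j$.

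Hence $(p(J),2\epsilon_j)$ is $W$-protected for every $W$ of codimension at most $k_j$. Since $\tau\le\epsilon_j$, Proposition 11 gives (8). The last statement of the theorem follows from part 1 and Proposition 7. □

**Corollary 13** *The $k$-row rank of a merge of $m$ admissible functions is $\lceil m/k\rceil$. Its rank for $k$-dimensional lattice cuts is at least $\lceil m/k\rceil$, and its split rank is at least $m$. For a merge of GMICs both bounds are equalities, and if the $r_i$ are rational they are attained on a pure integer tableau.* □

Part 2 of Theorem 12 cannot be extended to $k$-row cuts as we defined them. If the rows of a rational pure integer tableau are combined with multipliers that are linearly independent over $\mathbb Q$, the resulting equation has the same integer solutions as the whole tableau.

## 5 The Strength of the Last Round

The violation guaranteed by Theorem 12 is small, which leaves open whether shorter derivations approximate the merge inequality well. In this section, we show that for suitable right-hand sides they give almost no improvement over the LP relaxation.

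Let $m\ge2$ and let $n\ge m^2$ be an integer. We merge GMICs with right-hand sides
$$r_i=(4mn)^{i-m}\quad(i<m),\qquad r_m=1-\frac{r_1}{n}. \tag{9}$$
We work with $T^\circ$, for which $\beta_i=1/(1-r_i)$. With $\beta_0=1$, its original rows are
$$z_i+\beta_{i-1}s_{i-1}-s_i=r_i,\qquad i=1,\dots,m. \tag{10}$$
The merge inequality is $F(s)\ge1$, where
$$F(s)=\frac1{R_m}\Big(s_0+\sum_{i=1}^m\frac{r_i}{1-r_i}s_i\Big).$$
Recursion (7) becomes $h_i(v)=\min\{v_i,\ \beta_i(h_{i-1}(v)+r_i(1-v_i))\}$.

The rapid growth of the $r_i$ makes the set $\{h\ge0\}$ very wide at every level, and the large value of $\beta_m$ amplifies small heights. To make this precise, we define, for $1\le i\le m$ and $0\le j\le m-1$, the boxes
$$B_i=[0,mn]^{i-1}\times\{0\}\times\{1\}^{m-i},\qquad G_{i,j}=[j,j+1]^{i-1}\times\Big\{1-\frac{j+1}{n}\Big\}\times\{1\}^{m-i}.$$

**Proposition 14** *We have $h=0$ on $B_i$ and $h\ge1-1/n$ on $G_{i,0}$.*

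**Proof:** Let $v\in B_i$. We claim that $h_l(v)\ge-r_{l+1}$ for $0\le l<i$. This holds for $l=0$. For $1\le l<i$, we have $\beta_l\le2$ and $r_{l+1}\ge2mn\,r_l$. By induction,
$$h_l(v)\ge\min\{0,\ \beta_l(-r_l+r_l(1-mn))\}\ge-2mn\,r_l\ge-r_{l+1}.$$
Since $v_i=0$, it follows that $h_i(v)=0$. Since the later coordinates equal $1$, we obtain $h(v)=0$.

Now let $v\in G_{i,0}\subseteq[0,1]^m$. Then $h_{i-1}(v)\ge0$, and so $h_i(v)\ge\min\{1-1/n,\ \beta_ir_i/n\}$. Note that $\beta_m=n/r_1$.

If $i=m$, then $\beta_mr_m/n=r_m/r_1\ge1$ and the result follows. If $i<m$, then $h_i(v)\ge r_1/n$, and $h_l(v)=\min\{1,\beta_lh_{l-1}(v)\}$ for $l>i$. Therefore $h_{m-1}(v)\ge r_1/n$ and $h(v)=1$. □

**Proposition 15** *Consider a derivation on $T^\circ$, or a lattice derivation on its $(1/n)$-discretization, with $\bar k_t<m$. Then for $j=0,\dots,t$ and all $i$ with $\bar k_j<i\le m$,*
$$G_{i,j}\times\Big\{1-\frac{(j+1)^2}{n}\Big\}\subseteq K_j.$$

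**Proof:** The case $j=0$ follows from Propositions 9 and 14. Assume that the result holds for $j-1$, where $1\le j\le t\le m-1$. Write $d=j/n\in(0,1)$ and $\eta^*=1-j^2/n\ge0$. Fix $i>\bar k_j$, a point $p\in G_{i,j}$, and a subspace $W$ of codimension at most $k_j$.

We first find a protected point of height $\eta^*$. The vectors of $W$ supported on $\{1,\dots,i\}$ form a subspace of dimension at least $i-k_j>\bar k_{j-1}$. This subspace therefore contains a vector $w$ whose last nonzero coordinate has an index $l$ with $\bar k_{j-1}<l\le i$. We scale $w$ so that $w_l=1$.

Since $V=\mathbb Z^m$, we can choose $v^1,v^2\in V$ such that
$$v^1-dw\in G_{l,j-1}\qquad\text{and}\qquad v^2+(1-d)w\in G_{l,j-1}.$$
Indeed, take $v^1_l=1$ and $v^2_l=0$, and set the later coordinates to $1$. Choose the earlier coordinates so that those of the two points fall in $[j-1,j]$.

By the induction hypothesis, both points belong to $K_{j-1}$ at height $\eta^*$. With weights $1-d$ and $d$, the multiples of $w$ cancel. We obtain a point $f\in G_{l,j-1}$ such that $(f,\eta^*)$ is $W$-protected. Its coordinates satisfy
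$$f_q\in[0,j]\ \ (q<i),\qquad f_i\in\{1-d,1\},\qquad f_q=1\ \ (q>i).$$

The point $f$ depends on $W$, so we next use $B_i$ to move to the prescribed point $p$. Let $\lambda=p_i/f_i$. Since $p_i=1-d-1/n$, we have
$$1-\frac{j+1}{n}\le\lambda\le1-\frac1n.$$
Let $f'=(p-\lambda f)/(1-\lambda)$. Then $f_i'=0$, and $f_q'=1$ for $q>i$. For $q<i$, we have $p_q\in[j,j+1]$ and $f_q\in[0,j]$, so $0\le f_q'\le(j+1)n\le mn$. Thus $f'\in B_i$.

The vertices of $B_i$ are integer. By Propositions 14 and 11, the point $(f',0)$ is therefore $W$-protected. Consequently, so is
$$(p,\lambda\eta^*)=\lambda(f,\eta^*)+(1-\lambda)(f',0).$$
Since $\lambda\eta^*\ge1-(j^2+j+1)/n$, the point $p$ is $W$-protected at height $1-(j^2+j+1)/n$ for every $W$ of codimension at most $k_j$. Proposition 11 applies with $\tau\le1/n$, and the result follows because $j^2+j+2\le(j+1)^2$. □

We can now prove the second main result.

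**Theorem 16 (Gap Theorem)** *Let $m\ge2$ and $0<\epsilon\le1$. Let $n=\lceil2m^2/\epsilon\rceil$, and consider the problem of minimizing $F$ over the tableau (10) with right-hand sides (9). Each coefficient has $O(m\log(m/\epsilon))$ bits, and the following statements hold.*

1. *The LP value is $0$ and the mixed integer value is $1$. The merge inequality alone raises the LP value to $1$, and it can be derived with $m$ split cuts.*
2. *After any derivation of total width less than $m$, the minimum of $F$ is at most $\epsilon$.*

*The same statements hold for lattice derivations on a pure integer tableau with $m+1$ nonbasic variables, whose encoding length is polynomial in $m$ and $\log(1/\epsilon)$.*

**Proof:** The point with $s=0$ gives the LP value $0$. The inequality $F\ge1$ is derived with $m$ split cuts by Proposition 7, and it is tight at the feasible solution $\omega(0,0)$. This proves part 1.

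For part 2, apply Proposition 15 with $j=t$ and $i=m$. It gives a point of $Q_t$ of height $\eta\ge1-m^2/n$. From (9) we obtain
$$R_{m-1}\le2r_{m-1}=\frac1{2mn}\qquad\text{and}\qquad 1\le R_m\le1+\frac1n.$$
By Proposition 9, the value of $F$ at this point is
$$\frac{R_m-\eta}{R_m}\le\frac{m^2+1}{n}\le\epsilon.$$

For the pure integer statement, we use the $(1/n)$-discretization, to which the same arguments apply. Since $\delta_i=1/\beta_i=1-r_i$, the coefficients of $s(v,\eta)$ in (6) are multilinear polynomials in $r_1,\dots,r_m$ with integer coefficients. We can therefore take $N$ to be $n$ times the product of the denominators of the $r_i$. This number has polynomially many bits. □

Taking $m=kt+1$ and applying Proposition 7 shows that every additional row or round can be worth almost the whole gap.

**Corollary 17** *Let $k,t,k',t'$ be positive integers with $kt<k't'$, and let $\epsilon>0$. There is a tableau and an objective for which $t$ rounds of all $k$-row cuts and all $k$-dimensional lattice cuts close at most a fraction $\epsilon$ of the gap, while $t'$ successive $k'$-row cuts close all of it.* □

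Dey and Richard observe that the result of a merge depends on the order of the rows. The same tableau shows that only one of the $m!$ orders may be useful.

**Proposition 18** *On the mixed integer tableau of Theorem 16, add the merge inequalities obtained by applying GMICs to the rows (10) in each of the $m!-1$ other orders. Then the minimum of $F$ is at most $\epsilon$.*

**Proof:** In any other order, there is an index $i<m$ such that row $i+1$ is processed before row $i$. The column of $s_i$ has entry $\beta_i$ in row $i+1$, entry $-1$ in row $i$, and zeros elsewhere. Its coefficient in the recursion of Definition 3 therefore equals $\beta_i\ge1$ once row $i+1$ has been processed, and it never decreases afterwards.

All coefficients of a merge inequality are nonnegative, and its right-hand side is $R_m$. Hence the point with $s_1=\dots=s_{m-1}=R_m$ and $s_0=s_m=0$ satisfies all $m!-1$ inequalities. At this point,
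$$F=\sum_{i<m}\frac{r_i}{1-r_i}\le2R_{m-1}\le\epsilon.$$
□

## 6 Conclusion

We determined how much effort is needed, in the worst case, to derive a sequential-merge inequality from lower-dimensional cuts. For every choice of $m$ admissible functions, the widths of the rounds must add up to $m$, however the rows are aggregated and however many cuts are added in each round. For merges of GMICs with suitable right-hand sides, falling short of $m$ by one can lose almost the entire bound, and so can changing the order of the rows.

Two questions remain open. The first concerns constituent functions that are not split cuts. We proved that their merge has split rank at least $m$, and it would be interesting to know whether the split ranks of the constituents add up. The second concerns the data. The right-hand sides in Theorem 16 have polynomial encoding length, but their denominators are exponential in $m$. We do not know how much of the gap can survive $m-1$ rounds when the denominators are polynomially bounded.
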